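# Learning from Early Arrivals: Online Convex Optimization with Stochastic Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online convex optimization with delayed feedback is well understood when the delay is fixed. We consider delays drawn independently from an arbitrary unknown distribution, with losses chosen by an oblivious adversary. We determine the dimension-free minimax regret up to constant factors, for every distribution and every horizon $T$. For Lipschitz, $\beta$-smooth convex losses on the Euclidean ball, with $1\le\beta\le\infty$, it has order $\max_{B\le T}\min\{\sqrt{T\lambda(B)},\beta B\}$. Here $\lambda(B)$ is computed from a stochastic feedback graph on the rounds, thresholded at $1/B$. We obtain analogous results for strongly convex losses. For geometric delays of mean $d$, the known rate $\sqrt{dT}$ improves to $d^{1/4}\sqrt T$, and to $\sqrt T+(dT\ln d)^{1/3}$ under smoothness. For smooth and strongly convex losses with an interior comparator, the rate is $\sqrt d+\ln T$.

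## 1 Introduction

This paper concerns a learner who must keep deciding while the feedback on earlier decisions is in transit. In round $t$ the learner picks a point $x_t$ and pays $f_t(x_t)$, where the convex functions $f_t$ are fixed beforehand by an adversary. The gradient arrives $D_t$ rounds later, or never. The delays are independent, and their common distribution function $F$ is unknown. Online advertising is a typical example: most responses take days, but a few come within seconds.

With a fixed delay $d$, the minimax regret has order $\sqrt{dT}$ for convex losses and $d\ln(eT/d)$ for strongly convex ones (Weinberger and Ordentlich, 2002; Langford et al., 2009). For i.i.d. delays, Joulani et al. (2013) showed that $d$ can be replaced in the upper bounds by the mean delay plus $\ln T$. Later guarantees depend on the total delay or on the number of outstanding gradients (Quanrud and Khashabi, 2015; Qiu et al., 2025). The matching lower bounds use deterministic delays. To our knowledge, the minimax regret for a given distribution $F$ has remained open.

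These analyses cannot settle the question, because they hold conditionally on the delays and hence also against an adversary who knows them. Under geometric delays of mean $d$, such an adversary can force regret of order $\sqrt{dT}$. It suffices to use the fixed-delay construction on the constant fraction of rounds whose delay is at least $d$. An oblivious adversary cannot do this. Whatever losses it chooses, the early arrivals are a random sample of the recent ones.

We exploit this sample with an idea that Esposito et al. (2022) developed for stochastic feedback graphs on a set of actions. They discard the edges of probability below a threshold $\varepsilon$ and group the rounds into blocks of length about $1/\varepsilon$. They then divide each observation by a count of realized edges, which removes the bias without knowledge of the probabilities. A stopping rule selects $\varepsilon$.

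In our problem the vertices are the *rounds*. The edge $s\to t$ is realized when the feedback of round $s$ is available in round $t$, which has probability $F(t-s)$. After thresholding at $\varepsilon$, the independence number of this graph is the $\varepsilon$-quantile $\alpha_\varepsilon$ of the delay (capped at $T$). For a block length $B=1/\varepsilon$, define
$$
\lambda(B)=\sum_{k=1}^{B}\min\Big\{1,\frac1{BF(k)}\Big\},\qquad \tau=\min\{B\in\mathbb N: BF(B)\ge1\},\qquad \bar\tau=\min\{\tau,T\}.
$$
We use the conventions $1/0=\infty$ and $\min\emptyset=\infty$. For $B\ge\tau$ we have $\lambda(B)=\alpha_\varepsilon-1+\varepsilon\sum_{k=\alpha_\varepsilon}^B1/F(k)$. The first part pays for the discarded edges, and the second for the variance of the retained ones. Finally, let
$$
\Lambda=\max_{1\le B\le T}\min\big\{\sqrt{T\lambda(B)},\ \beta B\big\},\qquad \Gamma=\sum_{j\ge0:\ 2^j\le T}\lambda(2^j).
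$$

**Theorem 1 (Informal).** *For every $F$ and $T$, the dimension-free minimax regret for Lipschitz losses on the unit ball is given, up to constant factors, by the second column below. It is attained without knowledge of $F$. The last two columns take $\beta=1$ and $2\le d\le T$.*

| Losses | Any $F$ | Fixed delay $d$ | Geometric, mean $d$ |
|---|---|---|---|
| convex | $\sqrt{\bar\tau T}$ | $\sqrt{dT}$ | $d^{1/4}\sqrt T$ |
| convex, $\beta$-smooth, $\beta\ge1$ | $\Lambda$ | $\sqrt{dT}$ | $\sqrt T+(dT\ln d)^{1/3}$ |
| strongly convex | $\bar\tau\ln(eT/\bar\tau)$ | $d\ln(eT/d)$ | $\sqrt d\,\ln T$ |
| strongly convex, smooth | $\Gamma$ | $d\ln(eT/d)$ | $\sqrt d+\ln T$ |

*The constants are absolute in the first two rows and depend on the curvature parameters in the last two. In the last row, the comparator has norm at most $1/2$.*

Two features of the table have no counterpart for fixed delays. First, smoothness changes the worst-case rate. Second, the cost of delay can be additive although the losses are adversarial. For example, with $1$-smooth losses, geometric delays of mean up to $\sqrt T/\ln T$ leave the regret at order $\sqrt T$.

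For nonsmooth losses, holding the prediction fixed within each block is already optimal. For smooth losses the learner has to move within the block, using the early arrivals to imitate an undelayed algorithm. The difficulty is that the sampling noise changes the points where later gradients are evaluated, and so becomes correlated with them. We control this by comparison with a deterministic trajectory, which remains accurate when the step size is below $1/(4\beta B)$. For the lower bounds, we design a Gaussian process whose correlation at lag $k$ is limited by the $k$-th term of $\lambda(B)$. It treats all time scales together, so no logarithmic factor is lost.

**Additional related work.** Gatmiry and Schneider (2024) introduced feedback graphs on rounds, for graphs that are deterministic and known. Mesterharm (2005, 2007) showed that mistake bounds under delayed labels are governed by the stretches in which no feedback arrives, and $\tau$ plays a similar role here. Wan et al. (2022) and Qiu et al. (2025) study curved losses under arbitrary delays. Zimmert and Seldin (2020) and György and Joulani (2021) skip rounds with long delays, at a cost for each skipped round. Shamir and Szlak (2017) improve on $\sqrt{dT}$ in a different model, where the learner may locally permute the losses. Flaspohler et al. (2021) view the missing gradients as quantities to be predicted.

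More is known when the losses are themselves stochastic. Smoothness then makes the cost of delay additive (Agarwal and Duchi, 2011; Arjevani et al., 2020). Delay quantiles appear in the bounds of Lancewicki et al. (2021), Attia et al. (2025), and Schlisselberg et al. (2026). Vernade et al. (2017) correct their estimates using a known delay distribution. These works rely on old feedback being informative about the current loss, which fails in our setting. The auxiliary sequences in our analysis follow the perturbed-iterate method of Mania et al. (2017).

## 2 Problem Setting

Let $\mathcal X$ be the closed unit Euclidean ball of $\mathbb R^n$ and let $T\ge2$. For $\beta\in[1,\infty]$, let $\mathcal F_\beta$ be the class of convex functions whose subgradients on $\mathcal X$ have norm at most $1$ and, if $\beta<\infty$, whose gradient is $\beta$-Lipschitz on $\mathcal X$. The adversary fixes $f_1,\dots,f_T\in\mathcal F_\beta$ and a rule for selecting subgradients. The delays $D_1,\dots,D_T\in\{1,2,\dots\}\cup\{\infty\}$ are then drawn i.i.d., with $F(k)=\mathbb P(D_t\le k)$.

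In round $t$ the learner plays $x_t\in\mathcal X$, which generates a subgradient $g_t$ of $f_t$ at $x_t$. When choosing $x_t$, it knows the pairs $(s,g_s)$ with $s+D_s\le t$. Thus $D_s=1$ means no delay. The learner knows $T$ and the class of losses, but not $F$. Its regret is
$$
R_T(u)=\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad R_T=\max_{u\in\mathcal X}R_T(u).
$$
The dimension-free minimax regret is the supremum over $n$ of the minimax value of $R_T$. Playing the origin costs at most $1$ in regret per round.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. We set
$$
h_B(k)=\min\Big\{1,\frac1{BF(k)}\Big\},\qquad q_B=1-(1-F(B))^B .
$$
Thus $\lambda(B)=\sum_{k\le B}h_B(k)$, and $q_B$ is the probability that a block of $B$ rounds contains a delay of at most $B$.

## 3 Block Decomposition for Convex Losses

Our algorithm first measures the delays and then commits to one of two routines and to a block length. We begin with the routines. The proofs for this section are in Appendix B.

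### 3.1 Holding the Prediction: Reduction to Undelayed Feedback

The first routine combines the block reduction of Esposito et al. (2022) with the interleaving of Weinberger and Ordentlich (2002).

> **Algorithm 1: Hold.** Input: a block length $B$ and a deterministic first-order algorithm $\mathcal A$.
>
> 1. Two copies of $\mathcal A$ take turns on blocks of $B$ rounds. A copy plays its current point throughout its block.
> 2. Before the copy's next turn, pick uniformly one round of that block with delay at most $B$, and feed its subgradient to the copy. If there is no such round, make no update.
> 3. Play the origin in an incomplete last block.

**Theorem 2.** *Let $B\le T$. Suppose that, without delays, $\mathcal A$ has regret at most $R^{\mathcal A}$ on every sequence of at most $T/B$ losses from the class. Then the regret of Hold over at most $T$ rounds is at most $2BR^{\mathcal A}/q_B+B$.*

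Projected gradient descent, started at the origin with step size $\sqrt{B/T}$, has $R^{\mathcal A}\le\sqrt{T/B}$ (Zinkevich, 2003). Since $q_\tau\ge1-1/e$, the choice $B=\tau$ gives regret $O(\sqrt{\tau T})$.

### 3.2 Moving Within a Block

To improve on Hold, the learner needs an estimate of the sum of the gradients generated so far in the block. An arrival at lag $k$ should receive weight $1/F(k)$. We use the weight that the estimator of Esposito et al. (2022) would give to that round in a block made of the round itself and $m$ reference rounds. This weight is nearly unbiased when $F(k)\gg1/B$, and it has mean close to zero when $F(k)\ll 1/B$. It therefore also performs the thresholding.

> **Algorithm 2: Track (one block, with rounds numbered $1,\dots,B$).** Input: a state $\theta\in\mathbb R^n$, step sizes $\eta_1,\dots,\eta_B$, and a $1$-Lipschitz map $\phi:\mathbb R^n\to\mathcal X$.
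>
> 1. Let $m=\lceil B/2\rceil$. Let $N(k)$ count the delays of at most $k$ among the first $m$ rounds of the previous block. Let $N'(k)$ be the same count for the block before that.
> 2. For $t=1,\dots,B$, play $x_t=\phi(\theta_t)$, where
> $$\theta_t=\theta-\sum_{s<t}\frac{m+1}{N(t-s)+1}\,\mathbb I\{D_s\le t-s\}\,\eta_sg_s .$$
> 3. After $B$ further rounds, return
> $$\theta_{B+1}=\theta-\sum_{s\le B}\frac{m+1}{N'(B)+1}\,\mathbb I\{D_s\le B\}\,\eta_sg_s .$$

Every count is known when it is needed, since the reference rounds are older than the lag in question.

We run three copies of Track, which take turns on consecutive blocks. Each starts from $\theta=0$ and uses the returned vector as its next state. The first two blocks serve only as references, and the origin is played in them. With this schedule, the state at the start of block $b$ depends only on the delays in blocks up to $b-3$. It is therefore independent of block $b$ and of both reference samples.

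**Theorem 3.** *Let $\beta<\infty$. Run the three copies with blocks of length $B$, constant step size $1/(4\beta B)$, and $\phi(\theta)=\theta/\sqrt{1+\|\theta\|^2}$. Play the origin in an incomplete last block. The regret over at most $T$ rounds is*
$$
\lesssim\frac1{q_B}\Big(\beta B+\frac{T\lambda(B)}{\beta B}\Big).
$$

### 3.3 Wait then Commit to a Block Length

It remains to choose the routine and the block length. Following Esposito et al. (2022), we stop measuring once the estimated regret of committing is comparable to the time already spent. Confidence intervals would cost logarithmic factors, so we allow the tests to err. A choice that inflates the regret bound by a factor $x$ will be accepted with probability $O(1/x)$.

> **Algorithm 3: WaitCommit.** For $L=\lceil\sqrt T\rceil,\,2\lceil\sqrt T\rceil,\,4\lceil\sqrt T\rceil,\dots$, run the following stage, until a commitment is made or the horizon is reached.
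>
> 1. Play the origin for $3L$ rounds. Call $B\in\{1,\dots,L\}$ *alive* if one of the first $B$ of these rounds has delay at most $B$.
> 2. If $B_1=\lceil L^2/T\rceil$ is alive, commit to Hold with block length $B_1$ and projected gradient descent.
> 3. Otherwise let $B_2=\lfloor L/\beta\rfloor$. Let $N(k)$ count the delays of at most $k$ in rounds $L+1,\dots,L+B_2$ of the stage, and set $\hat\lambda=\sum_{k\le B_2}1/(N(k)+1)$.
> 4. If $B_2\ge1$ is alive and $T\hat\lambda<L^2$, commit to the algorithm of Theorem 3 with block length $B_2$.

**Theorem 4.** *For every $F$, $T$, $n$, and $\beta\in[1,\infty]$, WaitCommit satisfies $R_T\lesssim\Lambda$ on every sequence in $\mathcal F_\beta$. For $\beta=\infty$ we have $\Lambda\asymp\sqrt{\bar\tau T}$.*

## 4 Lower Bounds

Our lower bounds hold even if the learner knows $F$ and all the delays in advance, and receives the whole function $f_s$ in round $s+D_s$. Their proofs are in Appendix C.

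The usual construction repeats a random sign over a block. With random delays, a single early arrival reveals that sign, and the learner can then gain more than the comparator does. We need signs that have a large sum while each of them stays hard to predict from the early arrivals.

**Lemma 1.** *For every $B\ge1$ and $\gamma\in(0,1/2]$ there are random signs $X_0,X_1,\dots,X_B$, independent of the delays, with the following properties.*

1. $\sum_{t=1}^B\mathbb E[X_0X_t]\ge0.45\sqrt{\gamma B\lambda(B)}$.
2. *For $1\le t\le B$, let $v_t$ be the conditional mean of $X_t$ given all the delays and the signs $X_s$ with $s\ge1$ and $s+D_s\le t$. Then $\mathbb E v_t^2\le3\gamma^2\lambda(B)/B$.*

We use one coordinate for each block. We also add a smooth penalty that limits what the learner can gain from $v_t$ and vanishes at the comparator.

**Theorem 5.** *For every $F$, $T$, and $\beta\in[1,\infty]$ there is a dimension $n\le T$ in which every algorithm has $R_T\ge\Lambda/103$ on some sequence in $\mathcal F_\beta$.*

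The shape of the domain matters for smooth losses. In the construction for $\beta=\infty$, the losses are linear on a cube that lies in the ball and contains the comparator. If the domain is that cube, the regret is therefore $\gtrsim\sqrt{\bar\tau T}$ for every $\beta$. WaitCommit with $\beta=\infty$ matches this bound on every closed convex subset of the ball that contains the origin, since it uses only projected gradient descent.

## 5 Refined Bounds under Strong Convexity

Let $\mathcal F_{\beta,\mu}$ consist of the functions in $\mathcal F_\beta$ that are $\mu$-strongly convex on $\mathcal X$, where $0<\mu\le1$. For nonsmooth losses we again wait and then commit to Hold. For smooth losses no waiting is needed. The step size decreases like $1/t$, so the blocks of Track can grow linearly with $t$. The threshold thus falls over time, and each dyadic scale $B$ contributes $\lambda(B)$ to the regret.

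**Theorem 6.** *There are algorithms, which do not know $F$, with the following guarantees in every dimension.*

1. *On $\mathcal F_{\infty,\mu}$, $\ R_T\lesssim(\bar\tau/\mu)\ln(eT/\bar\tau)$.*
2. *On $\mathcal F_{\beta,\mu}$ with $\beta<\infty$, $\ R_T(u)\lesssim(\beta/\mu)\,\Gamma$ for all $\|u\|\le1/2$.*

**Theorem 7.** *Let $\mu\le1/4$ and $n\ge T$. For every $F$ and every algorithm, the following hold.*

1. *Some sequence in $\mathcal F_{\infty,\mu}$ gives $\max_{\|u\|\le1/2}R_T(u)\gtrsim\bar\tau\ln(eT/\bar\tau)$.*
2. *Some sequence of quadratics in $\mathcal F_{1,\mu}$ gives $\max_{\|u\|\le1/2}R_T(u)\gtrsim\Gamma$.*

The proofs are in Appendices D and C, respectively. These bounds match in their dependence on $F$ and $T$. We do not claim that the factor $\beta/\mu$ is optimal.

## A On the Delay Parameters

**Lemma 2.**

1. *We have $1\le\lambda(B)\le\min\{B,2\tau\}$ and $\lambda(2B)\le2\lambda(B)$. If $B<\tau$, then $\lambda(B)=B$.*
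2. *We have $\Lambda\ge\sqrt T$. If $\Lambda<T$, then $\tau T\le2\Lambda^2$ or $\beta\tau\le2\Lambda$.*
3. *If $B\ge2\tau$, then $1-q_B\le e^{-2}$.*

*Proof.* Each term $h_B(k)$ lies in $[1/B,1]$. For $k\ge\tau$ we have $F(k)\ge1/\tau$, so these terms sum to at most $\tau$, and $\lambda(B)\le2\tau$. The doubling bound holds because $h_{2B}\le h_B$ and $h_B$ is nonincreasing. If $B<\tau$, then $BF(k)<1$ for all $k\le B$, so every term equals $1$.

Taking $B=T$ in the definition of $\Lambda$ gives $\Lambda\ge\sqrt T$. This also proves part 2 when $\tau=1$. If $\tau>1$, let $B=\min\{\tau-1,T\}$. Then $\min\{\sqrt{TB},\beta B\}\le\Lambda<T$. Hence $B<T$, so $B=\tau-1\ge\tau/2$, and part 2 follows.

Part 3 follows from $1-q_B\le(1-1/\tau)^B$. ∎

Part 1 gives $\bar\tau/2\le\max_{B\le T}\lambda(B)\le2\bar\tau$. Hence $\Lambda\asymp\sqrt{\bar\tau T}$ when $\beta=\infty$.

We next verify the examples in Theorem 1. For a fixed delay $d$ we have $\lambda(B)\asymp\min\{B,d\}$, which gives the third column. For geometric delays, $F(k)\asymp\min\{1,k/d\}$. Thus $\tau\asymp\sqrt d$, and summing the harmonic series gives
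$$
\lambda(B)\asymp1+\frac dB\ln\big(e\min\{B^2/d,\,d\}\big)\qquad\text{for }B\ge\sqrt d .
$$
Summing over dyadic $B$ gives $\Gamma\asymp\sqrt d+\ln T$. For $\beta=1$, bounding the logarithm by $\ln(ed)$ gives $\Lambda\lesssim\sqrt T+(dT\ln d)^{1/3}$. For the reverse inequality, use $\Lambda\ge\sqrt T$ and take $B=\lceil(dT\ln d)^{1/3}\rceil$. Since $B\gtrsim d^{2/3}$, the logarithm has order $\ln d$.

## B Missing Results from Section 3

### B.1 Proof of Theorem 2

Fix $u\in\mathcal X$ and a complete block. The point $x$ played in the block is independent of its delays. By symmetry, each of its rounds is the selected round $S$ with probability $q_B/B$. Therefore
$$
\mathbb E\big[\mathbb I\{\text{a round is selected}\}\,(f_S(x)-f_S(u))\big]=\frac{q_B}B\,\mathbb E\sum_{s\in\text{block}}\big(f_s(x)-f_s(u)\big).
$$
Each copy runs without delays on the selected losses, so the left-hand sides sum to at most $2R^{\mathcal A}$. The incomplete block costs at most $B$. ∎

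### B.2 Analysis of One Block

We first bound the moments of the weights, using the classical formula for inverse factorial moments of a binomial variable.

**Lemma 3.** *Let $m=\lceil B/2\rceil$, $N\sim\mathrm{Bin}(m,p)$, $w=(m+1)/(N+1)$, and $h=\min\{1,1/(Bp)\}$. Then $\mathbb E[pw]=1-(1-p)^{m+1}\ge1-2h$ and $\mathbb E[pw^2]\le2Bh$. Moreover, $\mathbb E(pw-\kappa)^2\le10h$ for every $\kappa\in[\mathbb E[pw],1]$.*

*Proof.* The case $p=0$ is immediate. For $p>0$ and $i\ge1$, shifting the binomial coefficients gives
$$
\mathbb E\,\frac{p^i(m+1)\cdots(m+i)}{(N+1)\cdots(N+i)}=\mathbb P\big(\mathrm{Bin}(m+i,p)\ge i\big)\le1 .
$$
The case $i=1$ gives the mean. Its lower bound follows from $(1-p)^{m+1}\le\min\{1,1/((m+1)p)\}\le2h$. Next,
$$
\frac1{(N+1)^2}\le\frac1{(N+1)(N+2)}\min\Big\{2,\ 1+\frac3{N+3}\Big\}.
$$
The cases $i=2,3$ therefore give $\mathbb E(pw)^2\le\min\{2,1+6h\}$. In particular $\mathbb E[pw^2]\le2/p$. Since $w\le2B$, we also have $\mathbb E[pw^2]\le2B$. Finally,
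$$
\mathbb E(pw-\kappa)^2\le\mathbb E(pw-1)^2\le(1+6h)-2(1-2h)+1=10h .\qquad∎
$$

Now consider one block of Track, and condition on the delays that precede its two reference blocks. The state $\theta$ is then deterministic. The two reference samples and the delays of the block remain independent, with their original distribution.

Write $\lambda=\lambda(B)$ and $\kappa_B=1-(1-F(B))^{m+1}$. For a fixed $\kappa\in[\kappa_B,1]$, define $y_1=z_1=\theta$ and
$$
y_{t+1}=y_t-\kappa\eta_tg_t,\qquad z_{t+1}=z_t-\kappa\eta_t\bar g_t,\qquad \bar g_t=\nabla f_t(\phi(z_t)),\qquad \xi_t=\theta_t-y_t .
$$
The sequence $y_t$ uses the actual gradients without delay. The sequence $z_t$ is deterministic. For a random vector $V$, let $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$.

**Lemma 4.** *Suppose that all step sizes lie in $(0,\eta]$ and that $\eta\beta B\le1/4$. Let $\sigma=5\eta\sqrt{B\lambda}$, so that $\sigma^2\le\beta\sigma^2\le\frac{25}4\eta\lambda$. For $t\le B+1$ and $s\le B$:*

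1. $\|\xi_t\|_{L^2}\le\sigma$;
2. $\|y_t-z_t\|_{L^2}\le\sigma$ *and* $\|g_s-\bar g_s\|_{L^2}\le2\beta\sigma$;
3. $\|\mathbb E\xi_t\|\le15\eta\lambda$;
4. $\mathbb E\xi_{B+1}=0$ *if* $\kappa=\kappa_B$.

*Proof.* Fix $t$. For $s<t$, let $k_s=t-s$ if $t\le B$, and $k_s=B$ if $t=B+1$. Let $p_s=F(k_s)$, and let $w_s$ be the weight multiplying $\mathbb I\{D_s\le k_s\}\eta_sg_s$ in the definition of $\theta_t$. In both cases $\sum_sh_B(k_s)\le\lambda$ and $\mathbb E[p_sw_s]\le\kappa_B\le\kappa$. We have $\xi_t=-U-V$, where
$$
U=\sum_{s<t}\eta_sw_s\big(\mathbb I\{D_s\le k_s\}-p_s\big)g_s,\qquad V=\sum_{s<t}\eta_s(p_sw_s-\kappa)g_s .
$$
Given the reference samples, the weights are fixed and $g_s$ is a function of $D_1,\dots,D_{s-1}$. So $U$ is a sum of martingale differences, and $\mathbb EU=0$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$
\mathbb E\|U\|^2\le2\eta^2B\lambda,\qquad \|V\|_{L^2}\le\eta\sum_s\|p_sw_s-\kappa\|_{L^2}\le\eta\sqrt{10B\lambda}.
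$$
Part 1 follows because $\sqrt2+\sqrt{10}\le5$.

Let $\Delta=\max_t\|y_t-z_t\|_{L^2}$. Smoothness gives $\|g_s-\bar g_s\|_{L^2}\le\beta\|\theta_s-z_s\|_{L^2}\le\beta(\sigma+\Delta)$. Hence $\Delta\le\eta\beta B(\sigma+\Delta)\le(\sigma+\Delta)/4$, which proves part 2.

For part 3, substitute $g_s=\bar g_s+(g_s-\bar g_s)$ in $V$. Since $|\mathbb E[p_sw_s]-\kappa|\le2h_B(k_s)$,
$$
\|\mathbb EV\|\le2\eta\lambda+\eta\sqrt{10B\lambda}\cdot2\beta\sigma\le2\eta\lambda+2\beta\sigma^2\le15\eta\lambda .
$$

For $t=B+1$, the weight depends only on $N'$, which is independent of all the gradients of the block. If $\kappa=\kappa_B$, then $\mathbb E[p_sw_s-\kappa]=0$, so $\mathbb EV=0$. ∎

### B.3 Proof of Theorem 3

We may assume $F(B)>0$. Let $\Psi(\theta)=\sqrt{1+\|\theta\|^2}$, so that $\phi=\nabla\Psi$ and $\nabla^2\Psi=(I-\phi\phi^\top)/\Psi$. The Hessian has operator norm at most $1$, so $\phi$ is $1$-Lipschitz. The factors $1/\Psi$ and $I-\phi\phi^\top$ have norm at most $1$ and Lipschitz constants at most $1$ and $2$. Hence the Hessian is $3$-Lipschitz.

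Fix $u\in\mathcal X$ and let $P(\theta)=\Psi(\theta)-\langle\theta,u\rangle$. This function is nonnegative and $1$-smooth, and $P(0)=1$. We apply Lemma 4 with $\kappa=\kappa_B$ and $\eta=1/(4\beta B)$. By smoothness,
$$
P(y_{t+1})\le P(y_t)-\kappa\eta\langle g_t,\phi(y_t)-u\rangle+\eta^2/2 .
$$
Summing over the block gives
$$
\kappa\eta\sum_{t\le B}\langle g_t,x_t-u\rangle\le P(\theta)-P(y_{B+1})+\frac{\eta^2B}2+\kappa\eta\sum_{t\le B}\langle g_t,\phi(\theta_t)-\phi(y_t)\rangle. \tag{1}
$$

The $t$-th term of the last sum equals $\langle J_tg_t,\xi_t\rangle$, where $J_t=\int_0^1\nabla^2\Psi(y_t+a\xi_t)\,da$. Let $b_t=\nabla^2\Psi(z_t)\bar g_t$, a deterministic vector of norm at most $1$. Then
$$
\|J_tg_t-b_t\|\le3\big(\|y_t-z_t\|+\|\xi_t\|\big)+\|g_t-\bar g_t\|,
$$
so $\|J_tg_t-b_t\|_{L^2}\le8\beta\sigma$. It follows that
$$
\mathbb E\langle J_tg_t,\xi_t\rangle\le\|\mathbb E\xi_t\|+8\beta\sigma^2\le65\eta\lambda. \tag{2}
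$$

Since $\mathbb E\xi_{B+1}=0$ and $z_{B+1}$ is deterministic, smoothness of $P$ also gives
$$
\mathbb EP(\theta_{B+1})-\mathbb EP(y_{B+1})\le\mathbb E\langle\phi(y_{B+1})-\phi(z_{B+1}),\xi_{B+1}\rangle+\frac{\sigma^2}2\le\frac32\sigma^2. \tag{3}
$$

Combining (1)–(3) with convexity and $\lambda\ge1$, we obtain
$$
\kappa\eta\,\mathbb E\sum_{t\le B}\big(f_t(x_t)-f_t(u)\big)\le P(\theta)-\mathbb EP(\theta_{B+1})+103\,\eta^2B\lambda .
$$
For each copy, the potential terms telescope to at most $1$. The origin is played in at most $3B$ further rounds. The regret is therefore at most $\kappa_B^{-1}(3/\eta+103\eta T\lambda)+3B$. Since $B\le2(m+1)$, we have $q_B\le1-(1-\kappa_B)^2\le2\kappa_B$, which completes the proof. ∎

### B.4 Proof of Theorem 4

**Lemma 5.** *Let $N(k)$ count the delays of at most $k$ among $B$ independent delays, and let $\hat\lambda=\sum_{k\le B}1/(N(k)+1)$. Then $\mathbb E\hat\lambda\le\lambda(B)$, and $\mathbb P(\hat\lambda<y)\le2y/\lambda(B)$ for every $y>0$.*

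*Proof.* The binomial identity in the proof of Lemma 3 holds for every sample size. It gives $\mathbb E[1/(N(k)+1)]\le h_B(k)$, which proves the first claim.

For the second claim, let $x=\lambda(B)/(2y)$. We may assume $x>1$. If $F(k)=0$, then $N(k)=0$ almost surely. Otherwise, given $N(k+1),\dots,N(B)$, the count $N(k)$ is binomial with parameters $N(k+1)$ and $F(k)/F(k+1)$. So $N(k)/(BF(k))$ is a nonnegative martingale of mean $1$ as $k$ decreases.

By Doob's maximal inequality, with probability at least $1-1/x$ we have $N(k)\le xBF(k)$ for all $k\le B$. On this event $N(k)+1\le2x/h_B(k)$, and hence $\hat\lambda\ge\lambda(B)/(2x)=y$. ∎

*Proof of Theorem 4.* We first show that, given that stage $L$ is reached, the stage and any commitment made at its end contribute $O(L)$ to the expected regret. The waiting costs at most $3L$. If the stage is completed, then $L\le T$, so $B_1,B_2\le L$ and all the tests can be evaluated. The delays of later rounds are independent of these tests.

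The algorithm commits to Hold with probability $q_{B_1}$. Since $B_1\le2L^2/T$, Theorem 2 bounds the contribution of this event by $2\sqrt{B_1T}+B_1\le4L$.

Suppose that $B_2\ge1$, so that $L/2\le\beta B_2\le L$. The two tests in step 4 use disjoint rounds. By Lemma 5, both succeed with probability at most
$$
q_{B_2}\min\Big\{1,\frac{2L^2}{T\lambda(B_2)}\Big\}.
$$
By Theorem 3, the subsequent regret is $\lesssim q_{B_2}^{-1}\big(L+T\lambda(B_2)/L\big)$. The product of these two bounds is $O(L)$.

Next, we show that a completed stage with $L\ge4\Lambda$ ends in a commitment with probability at least $3/4$. Here $\Lambda<T$, so Lemma 2 leaves two cases.

- If $\tau T\le2\Lambda^2$, then $B_1\ge8\tau$. So $B_1$ is alive with probability at least $1-e^{-2}$.
- If $\beta\tau\le2\Lambda$, then $B_2\ge2\tau$ and $\beta B_2\ge L/2>\Lambda$. The definition of $\Lambda$ then forces $T\lambda(B_2)\le\Lambda^2\le L^2/16$. By Lemma 5 and Markov's inequality, the tests in step 4 fail with probability at most $e^{-2}+1/16<1/4$.

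Let $L^*$ be the first stage parameter that is at least $4\Lambda$. Since $\lceil\sqrt T\rceil\le2\Lambda$, we have $L^*<8\Lambda$. The earlier parameters sum to at most $L^*$, and stage $2^iL^*$ is reached with probability at most $4^{-i}$. Hence $R_T\lesssim L^*+\sum_{i\ge0}2^{-i}L^*\lesssim\Lambda$. The claim for $\beta=\infty$ was shown in Appendix A. ∎

## C Proofs of Lower Bounds

In each construction the losses and a comparator $u$ are drawn in advance, independently of the delays. A lower bound on the expected regret against $u$ then implies the same bound for some deterministic sequence. We write $x(i)$ for the $i$-th coordinate of $x$.

### C.1 Proof of Lemma 1

Let $c_k=\gamma h_B(k)$ for $k\le B$, let $c_{B+1}=0$, and let $a_j=c_j-c_{j+1}\ge0$. For each $j\in\{1,\dots,B\}$, cut $\{1,\dots,B\}$ into consecutive intervals of length $j$, the last of which may be shorter. Attach an independent standard Gaussian to each interval, and let $Z_{j,t}$ be the one attached to the interval containing $t$. With further independent standard Gaussians $Z_{0,t}$, define
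$$
Y_t=\sqrt{1-c_1}\,Z_{0,t}+\sum_{j=1}^B\sqrt{a_j}\,Z_{j,t}\quad(1\le t\le B),\qquad Y_0=\sum_{t=1}^BY_t,
$$
and let $X_t=\operatorname{sign}Y_t$ for $0\le t\le B$.

The covariance matrix $\Sigma$ of $(Y_1,\dots,Y_B)$ has unit diagonal. It satisfies $\Sigma\succeq I/2$, and $0\le\Sigma_{st}\le c_{|s-t|}$ for $s\ne t$. Moreover,
$$
\operatorname{Var}Y_0\ge\sum_ja_jj^2\lfloor B/j\rfloor\ge\frac B2\sum_jja_j=\frac{\gamma B\lambda(B)}2 .
$$
The correlations $\rho_t$ of $Y_t$ with $Y_0$ are nonnegative and sum to $\sqrt{\operatorname{Var}Y_0}$. Sheppard's formula gives $\mathbb E[X_0X_t]=\frac2\pi\arcsin\rho_t\ge\frac2\pi\rho_t$. Part 1 follows because $\sqrt2/\pi\ge0.45$.

For part 2, condition on the delays and let $S=\{s\ge1:s+D_s\le t\}$. Given $(Y_s)_{s\in S}$, the variable $Y_t$ is Gaussian with some mean $W$ and with variance at least $1/2$. The conditional mean of $X_t$ is thus at most $2|W|/\sqrt\pi$ in absolute value. Also,
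$$
\mathbb E[W^2\mid S]=\Sigma_{tS}\Sigma_{SS}^{-1}\Sigma_{St}\le2\sum_{s\in S}c_{t-s}^2 .
$$
By Jensen's inequality, conditioning on the signs alone can only reduce the second moment of the conditional mean. Since $F(k)h_B(k)\le1/B$,
$$
\mathbb Ev_t^2\le\frac8\pi\sum_{k\le B}F(k)c_k^2\le\frac{3\gamma^2\lambda(B)}B .\qquad∎
$$

### C.2 Proof of Theorem 5

Let $B$ attain the maximum in the definition of $\Lambda$. Set $\lambda=\lambda(B)$, $n=\lfloor T/B\rfloor$, and $r=1/\sqrt n$. Define
$$
H(z)=\max_{|v|\le1}\Big\{vz-r|v|-\frac{v^2}{2\beta}\Big\}.
$$
This function is convex, $1$-Lipschitz, and zero on $[-r,r]$. For $\beta<\infty$ it is the conjugate of a $(1/\beta)$-strongly convex function, so it is $\beta$-smooth.

Use $n$ blocks of length $B$, each with an independent copy of the signs of Lemma 1 for some $\gamma\le1/64$. In block $i$, let
$$
f_t(x)=\tfrac12\big(H(x(i))-X_t\,x(i)\big),\qquad u(i)=rX_0 .
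$$
The remaining rounds have zero loss. Then $f_t\in\mathcal F_\beta$ and $\|u\|=1$. By Lemma 1, the expected total loss of $u$ is at most $-0.225\sqrt{\gamma nB\lambda}$.

Condition on the delays, the learner's randomness, the signs of the other blocks, and the signs that have arrived from the current block. This determines $x_t$, and $X_t$ has conditional mean $v_t$. By the definition of $H$,
$$
\mathbb Ef_t(x_t)\ge-\frac12\,\mathbb E\Big[r|v_t|+\frac{v_t^2}{2\beta}\Big].
$$
We sum over the $nB$ rounds and apply Lemma 1. Since $T/2\le nB\le T$ and $\sqrt\gamma\le1/8$, the expected regret is at least
$$
\Big(0.225\sqrt\gamma-\frac{\sqrt3}2\gamma\Big)\sqrt{nB\lambda}-\frac{3\gamma^2n\lambda}{4\beta}\ \ge\ 0.08\sqrt{\gamma T\lambda}-\frac{\gamma^2T\lambda}{\beta B}.
$$
Choose $\sqrt\gamma=\Lambda/(8\sqrt{T\lambda})$, which is at most $1/8$. The first term equals $\Lambda/100$. Since $\Lambda\le\sqrt{T\lambda}$ and $\Lambda\le\beta B$, the second is at most $\Lambda/4096$. The difference exceeds $\Lambda/103$. ∎

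### C.3 Proof of Theorem 7

Let $u^{<i}$ be $u$ with all coordinates of index at least $i$ set to zero. In both constructions, the rounds left over at the end have loss $\frac18\|x-u\|^2$, so they contribute nonnegative regret. All the losses below are $\frac14$-strongly convex. They are $1$-Lipschitz on $\mathcal X$ because $\|u\|\le1/2$.

*Part 1.* Use $\lfloor T/B\rfloor$ blocks of length $B=\lceil\bar\tau/2\rceil$. Let $u(i)=\pm1/(4i)$ with independent uniform signs, so that $\|u\|\le1/2$. In block $i$, let
$$
f_t(x)=\tfrac18\|x-u^{<i}\|^2+\tfrac14|x(i)-u(i)| .
$$
In each round of this block, the comparator pays at most $\frac18\sum_{j\ge i}(4j)^{-2}\le1/(64i)$.

If $B\ge2$, then $B-1\le(\tau-1)/2$ and $F(B-1)\le F(\tau-1)<1/(\tau-1)$. By a union bound, in each round there is probability at least $1/2$ that no feedback from the current block has arrived. This is trivially true when $B=1$. On that event $x_t$ is independent of $u(i)$.

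The losses are nonnegative, so the learner pays at least $\frac12\cdot\frac14\cdot\frac1{4i}=\frac1{32i}$ in expectation per round. The regret is at least
$$
\frac B{64}\sum_{i\le T/B}\frac1i\gtrsim\bar\tau\ln(eT/\bar\tau).
$$

*Part 2.* Let $\lambda_j=\lambda(2^j)$ and $J=\{j\ge0:\bar\tau/4\le2^j\le T/2\}$. The set $J$ is nonempty. By Lemma 2, the terms of $\Gamma$ below $J$ sum to at most the first term in $J$. The single term above $J$ is at most twice the last term in $J$. Hence $\Gamma\le4\sum_{j\in J}\lambda_j$. Since $\lambda_j\le2\bar\tau$, we also have $\sum_{j\in J}2^{-j}\lambda_j\le16$.

Index $|J|$ of the coordinates by $J$. For each $j\in J$ in increasing order, use a block of length $2^j$ with independent signs from Lemma 1 for $\gamma=1/64$. In this block let
$$
4f_t(x)=\tfrac12\|x-u^{<j}\|^2-X_t\,x(j),\qquad u(j)=r_jX_0,\qquad r_j=\tfrac15\sqrt{\gamma2^{-j}\lambda_j}.
$$
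The other coordinates of $u$ are zero, so $\|u\|\le1/10$.

Coordinate $j$ contributes to the comparator's quadratic term in fewer than $2^{j+1}$ rounds. So four times the comparator's expected loss is at most
$$
\sum_{j\in J}\Big(2^jr_j^2-0.45\,r_j\sqrt{\gamma2^j\lambda_j}\Big)=-0.05\,\gamma\sum_{j\in J}\lambda_j .
$$
For the learner, conditioning as in the proof of Theorem 5 gives
$$
4\,\mathbb Ef_t(x_t)\ge\mathbb E\big[\tfrac12x_t(j)^2-v_tx_t(j)\big]\ge-\tfrac12\mathbb Ev_t^2 .
$$
By Lemma 1, these terms sum to at least $-\frac32\gamma^2\sum_{j\in J}\lambda_j$. Since $\frac32\gamma<0.024$, the expected regret is $\gtrsim\sum_{j\in J}\lambda_j\ge\Gamma/4$. ∎

## D Missing Results from Section 5

### D.1 Proof of Theorem 6, Part 1

For $B=1,2,4,\dots$, play the origin for $2B$ rounds. If one of the first $B$ of them has delay at most $B$, commit to Hold with block length $B$. As $\mathcal A$, use projected gradient descent with step size $1/(\mu i)$ at its $i$-th update. Its regret on $N$ losses that are $1$-Lipschitz and $\mu$-strongly convex is at most $(1+\ln N)/(2\mu)$ (Hazan et al., 2007).

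Stage $B$ is reached only if $B\le T$. If completed, it ends in a commitment with probability $q_B$. By Theorem 2, given that it is reached, it contributes $\lesssim(B/\mu)\ln(eT/B)$ to the regret.

Let $B^*<4\bar\tau$ be the first power of two that is at least $2\bar\tau$. Stage $2^{-i}B^*$ contributes $\lesssim2^{-i}(\bar\tau/\mu)(\ln(eT/\bar\tau)+i)$. By Lemma 2, stage $2^iB^*$ is reached with probability at most $e^{-2i}$, so it contributes $\lesssim(2/e^2)^i(\bar\tau/\mu)\ln(eT/\bar\tau)$. Summing both series proves the claim. ∎

### D.2 Proof of Theorem 6, Part 2

Let $M=\lceil8\beta/\mu\rceil$. After two reference blocks of length $1$, use $3M$ blocks of length $2^j$ for each $j=0,1,2,\dots$. Assign them in turn to three copies of Track, with $\phi$ the projection onto $\mathcal X$. After each block, project the returned state onto the ball of radius $1/2$. Each copy numbers its own rounds $i=M,M+1,\dots$ and uses step size $2/(\mu i)$.

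In a block of length $B$ we have $MB\le i<2MB$. The step sizes are thus at most $\eta=2/(\mu MB)$, and $\eta\beta B\le1/4$. The two preceding blocks have length at least $\lceil B/2\rceil$, and the two following blocks have length at least $B$. So Track is well defined, and we may apply Lemma 4 with $\kappa=1$.

Both $y_t$ and $z_t$ have norm at most $1/2+\eta B\le3/4$. Therefore
$$
\|x_t-y_t\|\le\|\xi_t\|,\qquad \|x_t-\theta_t\|\le\max\{0,\|\xi_t\|-1/4\}\le\|\xi_t\|^2 .
$$
The first inequality gives $\|x_t-u\|^2\ge\frac12\|y_t-u\|^2-\|\xi_t\|^2$. The second gives $\langle g_t,x_t-y_t\rangle\le\langle g_t,\xi_t\rangle+\|\xi_t\|^2$. If round $t$ has number $i$, the update of $y_t$ gives
$$
\langle g_t,y_t-u\rangle\le\frac{\mu i}4\big(\|y_t-u\|^2-\|y_{t+1}-u\|^2\big)+\frac\eta2 .
$$
Combining these bounds with strong convexity, we obtain
$$
f_t(x_t)-f_t(u)\le\frac\mu4\Big((i-1)\|y_t-u\|^2-i\|y_{t+1}-u\|^2\Big)+\frac\eta2+\langle g_t,\xi_t\rangle+2\|\xi_t\|^2. \tag{4}
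$$
By Lemma 4, $\mathbb E\langle g_t,\xi_t\rangle\le\|\mathbb E\xi_t\|+2\beta\sigma^2\lesssim\eta\lambda(B)$. Over the block, the last three terms of (4) thus sum in expectation to $O(\eta B\lambda(B))=O(\lambda(B))$.

The first term of (4) telescopes within the block. To continue into the copy's next block, we must replace $y_{B+1}$ by the new state $\theta'$. Since $\|u\|\le1/2$, the projection does not increase the distance to $u$. Hence
$$
\mathbb E\|\theta'-u\|^2-\mathbb E\|y_{B+1}-u\|^2\le2\|z_{B+1}-u\|\,\|\mathbb E\xi_{B+1}\|+3\sigma^2\lesssim\eta\lambda(B).
$$
This difference is multiplied by $\mu i/4\le1/\eta$, so the replacement also costs $O(\lambda(B))$.

If the horizon interrupts a block, extend the loss sequence arbitrarily within the class, and sum (4) only over the rounds actually played. For each copy, the telescoping sum leaves an initial term $\frac\mu4(M-1)\|u\|^2\le M$ and a nonpositive final term. Only block lengths $2^j\le T$ are reached, each at most $3M$ times. Hence $R_T(u)\lesssim M\,\Gamma\lesssim(\beta/\mu)\,\Gamma$. ∎
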